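# Estimating Sinkhorn Bisimulation Distances at Cost Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn bisimulation distances interpolate between the $\pi$-bisimulation metric, which solves a transport problem at every time step, and MICo, which needs only independent rollouts. We show that every fixed point of the entropy-penalized interpolation has essentially the same dependence on the horizon as MICo. Let $H$ be the effective horizon and normalize distances to $[0,1]$. For every penalty $\lambda>0$ we construct a randomized state encoder with $(2/\epsilon)^{C(\lambda)}$ coordinates. It uses $H\log^2(2H)\,(2/\epsilon)^{C(\lambda)}$ simulator calls, and a fixed bilinear form recovers the distance between two encoded states to accuracy $\epsilon$. The state space is arbitrary, and no smoothness, mixing or function class is assumed. The dependence on $H$ is optimal up to logarithms. In contrast, we prove that the entropy-constrained interpolation requires exponentially many calls in $H$, and nearly exponentially many in $1/\epsilon$.

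## 1 Introduction

State similarity metrics tell a reinforcement learning agent which states can share a value estimate. Bisimulation metrics (Ferns et al., 2004) and their on-policy version (Castro, 2020) do so by comparing rewards under the best step-by-step coupling of two trajectories. Finding that coupling is expensive. Large-scale methods therefore assume deterministic or Gaussian dynamics (Castro, 2020; Zhang et al., 2021), or use the independent coupling, as MICo does (Castro et al., 2021).

Kemertas & Jepson (2022) joined the two extremes through Sinkhorn distances and used the resulting family in approximate policy iteration (API). In their experiments the intermediate distances gave better abstractions than MICo. Their implementation needs the transition matrix of a finite MDP, and they left sample-based approximation on continuous spaces open. The difficulty is that the cost of each transport problem is the value of another one, so direct sampling builds a tree of size exponential in the horizon.

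In this paper we remove this exponential cost for the penalized distance. We first expand the distance in a power series around MICo and show that logarithmically many coefficients determine it, whatever the discount factor. We then prove that each coefficient is dominated by a number of terms that does not depend on the horizon, and that rollouts from a single state suffice to find these terms. This gives our main result, Theorem 3.7: an encoder whose dimension depends only on $\lambda$ and $\epsilon$, and whose cost is nearly linear in $H$ and polynomial in $1/\epsilon$. Finally, we show that no such result holds when the penalty is replaced by a constraint.

## 2 Background

### 2.1 Setting

Fix an MDP with a standard Borel state space $\mathcal S$, a stationary policy $\pi$ and a discount factor $\gamma\in(0,1)$. Write $P=\mathcal P_\pi$ for the transition kernel and $r=R_\pi:\mathcal S\to[0,1]$ for the measurable reward function. Set
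$$H=\frac1{1-\gamma},\qquad c(s,t)=|r(s)-r(t)|.$$
Under $\mathbb E_s$, the chain $X_0,X_1,\dots$ starts at $s$.

A *simulator call* at $s$ returns a fresh sample from $P(s)$. An algorithm may call the simulator at any state it has seen, and it observes $r$ exactly at those states. It *estimates a distance to accuracy $\epsilon$* if its error is at most $\epsilon$ with probability at least $3/4$, for every chain and every pair of states.

### 2.2 $\pi$-bisimulation Metrics and Their Sinkhorn Relaxations

Each distance below is the fixed point of a $\gamma$-contraction of the form
$$d(s,t)=(1-\gamma)\,c(s,t)+\gamma\,W(d)\big(P(s),P(t)\big).\tag{1}$$
Let $\omega$ range over couplings of $\mu$ and $\nu$. Write $\omega d=\int d\,\mathrm d\omega$ and $I(\omega)=D_{\rm KL}(\omega\,\|\,\mu\otimes\nu)$.

| Distance | $W(d)(\mu,\nu)$ |
|---|---|
| $\pi$-bisimulation metric $d^\sim$ | $\inf_\omega\omega d$ |
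| constrained Sinkhorn distance $d^\zeta$ | $\inf\{\omega d: I(\omega)\le1/\zeta\}$ |
| penalized Sinkhorn distance $d_\lambda$ | $\inf_\omega\{\omega d+\lambda I(\omega)\}$ |
| MICo distance $d_\infty$ | $(\mu\otimes\nu)\,d$ |

We use $d^\sim$ and $d^\zeta$ only on finite chains. By monotonicity of (1), all four distances bound $(1-\gamma)|V^\pi(s)-V^\pi(t)|$ from above, with $d^\sim$ the smallest and $d_\infty$ the largest.

The distance $d^\zeta$ is the one analyzed by Kemertas & Jepson (2022) for $p=1$. Their experiments use the penalized transport problem but drop $\lambda I(\omega)$ from the reported value. For uniform two-point marginals this gives the Boltzmann operator, which is not a non-expansion (Asadi & Littman, 2017). We therefore keep the penalty, as is usual in entropic bicausal transport (Eckstein & Pammer, 2024).

### 2.3 The Cost of Existing Methods

One sweep of Sinkhorn-based fixed-point iteration takes $\widetilde O(|\mathcal S|^4)$ time (Kemertas & Jepson, 2022; Calo et al., 2024). The sample-based method of Calo et al. (2025) uses $\widetilde O(|\mathcal S|^3/\epsilon^2)$ transitions at fixed $\gamma$. Fitted value iteration handles continuous spaces under assumptions on a function class (Bayraktar & Han, 2023).

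A single entropic transport problem can be estimated at a dimension-free rate (Rigollet & Stromme, 2022). Nesting such estimates in the manner of Kearns et al. (2002) costs exponentially many calls in $H$. We know of no earlier bound for $d_\lambda$ that is polynomial in $H$ and $1/\epsilon$ on general state spaces. Appendix B discusses related planning results and the sources of our techniques.

## 3 Theoretical Analysis

We first reduce $d_\lambda$ to a few Taylor coefficients, and then estimate those coefficients. We close with lower bounds and consequences for API. Proofs are in Appendix A.

### 3.1 Expanding Sinkhorn Distances around MICo

For $z=(s,t)$ let $S_z(v)=\inf_\omega\{\omega v+I(\omega)\}$, the infimum being over couplings of $P(s)$ and $P(t)$. For real $\theta$, let $v_\theta$ be the unique bounded solution of
$$v_\theta(z)=\theta(1-\gamma)c(z)+\gamma S_z(v_\theta).\tag{2}$$
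Throughout, $\beta=1/\lambda$, so that $d_\lambda=v_\beta/\beta$.

**Lemma 3.1 (Analyticity, uniformly in the horizon).** *Let $L=6e^{2\beta}$ and $\tau=1/(16L^2)$. For every $z$, the map $\theta\mapsto v_\theta(z)$ extends holomorphically to the open $\tau$-neighbourhood of $[0,\beta]$ in $\mathbb C$, with modulus at most $\beta+1$.*

Write $v_\theta=\sum_{n\ge1}v^{(n)}\theta^n$ near $0$. This series may diverge at $\beta$, but it can be resummed by the method of Barvinok (2016).

**Lemma 3.2 (Extrapolation).** *There are numbers $b_{j,n}\in[0,\beta^j]$, depending only on $j,n,\beta$, with the following property. If $f=\sum_{j\ge1} f^{(j)}\theta^j$ extends holomorphically to the neighbourhood in Lemma 3.1 with $|f|\le M$, then*
$$\Big|f(\beta)-\sum_{j\le n}b_{j,n}f^{(j)}\Big|\le\frac{4M\beta}{\tau}\,e^{2\beta/\tau}\Big(1+\tfrac12e^{-2\beta/\tau}\Big)^{-n}.$$

Thus $O_\lambda(\log(2/\epsilon))$ coefficients suffice. To describe them, call $(U,J)$ a *label*, where $U$ is uniform on $[0,1]$ and, independently, $\mathbb P(J=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Let $\mathcal H$ be the $L^2$ space of a label. Put $\chi_U(s)=1$ if $r(s)\ge U$, and $\chi_U(s)=-1$ otherwise. Define
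$$\psi(s)=(P^J\chi_U)(s)\in\mathcal H.$$
Since $\mathbb E[\chi_U(s)\chi_U(t)]=1-2c(s,t)$, we have
$$\langle\psi(s),\psi(t)\rangle=1-2d_\infty(s,t),\qquad \|\psi\|^2=1-\gamma+\gamma\|P\psi\|^2\le1.\tag{3}$$

Let $\delta=\sqrt\gamma$. For a function $\Phi$ of a state, set $\nabla\Phi(s,x)=\Phi(x)-P\Phi(s)$. For a function $A$ of a transition, set $\bar A(s)=\int A(s,x)P(s,\mathrm dx)$.

**Definition 3.3 (Features).** A *feature* is a formal expression built by the following rules.

1. The *leaf* $\frac12\nabla\psi$ is a feature.
2. If $A$ and $A'$ are features, so is the *product* $A\otimes A'$.
3. If $A$ is a product, its *centering* $\frac12(A-\bar A)$ is a feature.
4. If $A$ is a product and $j\ge0$, its *$j$-delay* $\frac12\delta^{j+1}\nabla P^j\bar A$ is a feature.

A *shape* $D$ is a class of features that differ only in their delay lengths.

A feature with $n$ leaves maps transitions into the unit ball of $\mathcal H^{\otimes n}$. Its shape is a binary tree in which each internal node is plain, centered or delayed. Hence there are at most $12^n$ shapes with $n$ leaves. For a time $u\ge0$, define the *moment* and the *weight*
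$$m_s(A,u)=\delta^{u+1}\,\mathbb E_sA(X_u,X_{u+1}),\qquad w_s(A,u)=\gamma^{u+1}\,\mathbb E_s\|A(X_u,X_{u+1})\|^2.$$

**Lemma 3.4 (The Taylor coefficients).** *We have $v^{(1)}=d_\infty$. For $n\ge2$,*
$$v^{(n)}(s,t)=-\sum_Da_D\sum_{A\in D}\sum_{u\ge0}\langle m_s(A,u),m_t(A,u)\rangle,\tag{4}$$
*where $D$ ranges over product shapes with $n$ leaves. The coefficients $a_D$ are universal and satisfy $|a_D|\le8^n$.*

### 3.2 Encoding States with Few Rollouts

A shape with $n$ leaves can have $n-1$ time indices in (4). Direct summation would therefore cost $H^{\Theta(\log(1/\epsilon))}$.

The second coefficient shows why this is avoidable. It equals $-\frac18\sum_u\gamma^{u+1}\langle\Sigma_u(s),\Sigma_u(t)\rangle$, where $\Sigma_u(s)$ is the covariance of $\nabla\psi(X_u,X_{u+1})$ under $\mathbb E_s$. The discounted traces of these covariances have a bounded sum. Hence only a few are large, and the small ones contribute little to the inner product. The next lemma extends this observation to every order.

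**Lemma 3.5 (Few terms matter).** *For a shape $D$ with $n$ leaves, $\sum_{A\in D}\sum_uw_s(A,u)\le4^n$. If $D$ is a product shape, then for all $s,t$ and $\eta\ge0$,*
$$\sum_{\substack{A\in D,\ u\ge0\\ w_s(A,u)\le\eta}}\|m_s(A,u)\|\,\|m_t(A,u)\|\le4^n\eta^{1/4}.\tag{5}$$

It remains to find the large terms. A feature can be heavy only if its constituents are, so the heavy features can be assembled from the bottom up. The costs of successive stages then add instead of multiplying.

**Lemma 3.6 (Finding the heavy terms).** *Given $s$, $n$ and $\eta\in(0,\frac12)$, one can compute a list $\mathcal L(s)$ of at most $N=2n48^n/\eta$ pairs $(A,u)$, using $H\log^2(2H)(2^n/\eta)^{O(1)}$ simulator calls in expectation. With probability at least $31/32$, the list contains every pair with at most $n$ leaves and $w_s(A,u)\ge\eta$.*

**Theorem 3.7 (A horizon-free encoding of $d_\lambda$).** *For every $\lambda>0$ there is a constant $C=C(\lambda)$ such that the following holds for all $\gamma,\epsilon\in(0,1)$. There are a diagonal matrix $\Lambda$ of size $k\le(2/\epsilon)^C$, depending only on $\lambda$ and $\epsilon$, and a randomized algorithm $\phi$ that maps a state and a public random seed to $\mathbb R^k$. The algorithm uses at most*
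$$H\log^2(2H)\,(2/\epsilon)^C$$
*simulator calls and arithmetic operations. For every chain and all $s,t$,*
$$\mathbb P\Big(\big|\phi(s)^\top\Lambda\,\phi(t)-d_\lambda(s,t)\big|\le\epsilon\Big)\ge\frac34,$$
*where the two runs share the seed and are otherwise independent. One may take $C(\lambda)=\exp\exp O(1+1/\lambda)$.*

The expansion also gives a necessary condition for entropic transport to improve on MICo.

**Corollary 3.8 (When MICo suffices).** *Let $\eta_s=\sup_u\gamma^{u+1}\mathbb E_s\|\nabla\psi(X_u,X_{u+1})\|^2$. There is a constant $C'$, depending only on $\lambda$, such that for all $t$,*
$$0\le d_\infty(s,t)-d_\lambda(s,t)\le C'\eta_s^{1/C'}.$$

In words, a fixed penalty helps only if some single time step reveals a substantial amount about future rewards.

### 3.3 Limits of Sample-Based Estimation

**Theorem 3.9 (Lower bounds).** *The following hold on finite chains, for an absolute constant $c_0>0$.*

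1. *For $H\ge4$ and $\epsilon\le1/25$, estimating any of the four distances to accuracy $\epsilon$ requires $c_0H/\epsilon^2$ calls.*
2. *If $\min\{H,1/\lambda\}$ is large enough, estimating $d_\lambda$ to accuracy $10^{-3}$ requires $\exp(c_0\min\{H,1/\lambda\})$ calls.*
3. *For fixed $\zeta>0$ and large $H$, estimating $d^\zeta$ to accuracy $10^{-3}$ requires $\exp(c_0H\min\{1,1/\zeta\})$ calls.*
4. *For fixed $\zeta>0$ and $\gamma$, estimating $d^\zeta$ to accuracy $\epsilon\to0$ requires $\exp\big(\Omega(\epsilon^{-1}/\log^3(1/\epsilon))\big)$ calls.*

By part 1, the horizon dependence in Theorem 3.7 is optimal up to logarithms. By part 2, the cost must be at least exponential in $1/\lambda$.

Parts 3 and 4 separate the two Sinkhorn formulations. For one transport problem they are related by Lagrange duality. In the recursion, however, the penalty bounds the total discounted information of an optimal coupling by $1/\lambda$, whereas the constraint grants a new allowance at every step.

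### 3.4 Consequences for Policy Iteration and Representation Learning

Repeating the encoder $O(\log|\mathcal S|)$ times and taking medians estimates all distances in a finite MDP simultaneously. With unit-cost simulator calls, this takes time
$$\widetilde O\big(|\mathcal S|H+|\mathcal S|^2\big)\,(2/\epsilon)^{C(\lambda)}.$$
These estimates can replace the quartic fixed-point sweeps that precede aggregation in bisimulation-based API. On a continuous space, $|\mathcal S|$ is replaced by the number of states to be compared.

Methods such as that of Zhang et al. (2021) presuppose an encoder from which distances can be read. Theorem 3.7 provides one for $d_\lambda$ in every MDP, with a bilinear readout.

Two restrictions are essential. First, $\lambda$ is measured against a distance in $[0,1]$. A penalty $\lambda_0$ on unnormalized distances corresponds to $\lambda=\lambda_0/H$, where Theorem 3.9(2) applies. Second, the policy is fixed. With a maximum over actions, the distance to an absorbing zero-reward state is $(1-\gamma)V^*$, which can take exponentially many calls in $H$ to estimate (Kearns et al., 2002).

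## 4 Conclusion

For every fixed penalty, the on-policy Sinkhorn bisimulation distance can be estimated on any state space at a cost nearly linear in the horizon and polynomial in the inverse accuracy. The estimate comes from separately computed state encodings whose dimension is independent of the horizon. The constrained distance admits no such estimator. Our exponent $C(\lambda)$ is far too large for direct use, and we do not know whether it can be made independent of $\lambda$.

## A Proofs

We use two standard facts about entropic transport between probability measures $\mu$ and $\nu$. Let $v$ be a bounded measurable cost with oscillation at most $B$.

**(F1)** There are bounded measurable $f,g$ such that $\rho=e^{f(x)+g(y)-v(x,y)}$ integrates to $1$ in either variable, for every value of the other. Moreover, $\rho\ge e^{-2B}$.

Indeed, the transform $g\mapsto-\log\int e^{g(y)-v(\cdot,y)}\nu(\mathrm dy)$ returns functions of oscillation at most $B$, and it contracts the oscillation seminorm by the factor $1-e^{-B}$. Sinkhorn's iteration therefore converges uniformly modulo constants. This also makes $\rho$ jointly measurable in any parameters.

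**(F2)** For any such $f,g$, the minimum of $\omega v+I(\omega)$ is $\mu f+\nu g$.

This follows from the identity $\omega v+I(\omega)=\mu f+\nu g+D_{\rm KL}(\omega\,\|\,\rho\,\mu\otimes\nu)$.

### Proof of Lemma 3.1

Fix $\theta_0\in[0,\beta]$ and let $v=v_{\theta_0}$, so that $0\le v\le\beta$. Let $\omega_z$ be the optimal coupling in $S_z(v)$. By (F1), its density satisfies $\rho_z\ge\alpha:=e^{-2\beta}$.

For a bounded complex function $k(z,x,y)$, write $\omega k(z)=\int k(z,\cdot)\,\mathrm d\omega_z$. A function of one pair of states is read as a function of $(x,y)$ when $\omega$, or the operator $\Pi$ below, is applied to it. Put $G=\sum_{j\ge0}\gamma^j\omega^j$.

*Step 1: a bounded projection.* Let $E_x$ and $E_y$ be the conditional expectations under $\omega_z$ given $x$ and given $y$. If $g(y)$ has mean zero, then $E_xg=\int g\,(\rho_z-\alpha)\,\mathrm dP(t)$. Hence $\|E_xg\|_\infty\le(1-\alpha)\|g\|_\infty$, and the same holds with $x$ and $y$ exchanged.

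Let $Q_m$ and $Q_m'$ be the alternating products of $m$ of these operators, with leftmost factors $E_x$ and $E_y$ respectively. Define
$$\Pi k=\Big(\mathrm{Id}+\sum_{m\ge1}(-1)^m(Q_m+Q'_m)\Big)(k-\omega k).$$
The series converges uniformly, and $\|\Pi k\|_\infty\le2(1+2/\alpha)\|k\|_\infty\le L\|k\|_\infty$.

Since $E_xQ_m=Q_m$ and $E_xQ'_m=Q_{m+1}$, we have $E_x\Pi k=0$. Likewise $E_y\Pi k=0$. Moreover, $k-\Pi k$ is *additive*, meaning a sum of bounded functions of $x$ and of $y$. Thus $\Pi$ is an orthogonal projection in $L^2(\omega_z)$ that annihilates constants, and
$$\omega|\Pi k|^2\le\omega|k|^2-|\omega k|^2.\tag{6}$$

*Step 2: three estimates.* For $p=1,2$, define the complete norms
$$\|k\|_{(p)}=\max\big\{\|k\|_\infty,\ \|\gamma G\omega|k|^p\|_\infty^{1/p}\big\}.$$
By (6) and $|k|^2\le\|k\|_\infty|k|$,
$$\|\Pi k\|_{(2)}\le L\|k\|_{(1)}.\tag{7}$$
Next let $F=Gg$, so that $\gamma\omega F=F-g$. By (6),
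$$\gamma\omega|\Pi F|^2\le\gamma\omega|F|^2-|F-g|^2\le\gamma\omega|F|^2-|F|^2+2|F||g|.$$
Applying $G$ gives $\gamma G\omega|\Pi F|^2\le2\|G|g|\|_\infty^2$. Hence
$$\|\Pi Gg\|_{(2)}\le L\,\|G|g|\|_\infty.\tag{8}$$
Finally, let $q(h)=h-\log(1+h)$. For $|h|\le\frac12$ we have $|q'(h)|\le2|h|$. Therefore $|q(h)-q(\tilde h)|\le(|h|+|\tilde h|)|h-\tilde h|$ on this disc, and Cauchy–Schwarz yields
$$\|q(h)-q(\tilde h)\|_{(1)}\le\big(\|h\|_{(2)}+\|\tilde h\|_{(2)}\big)\|h-\tilde h\|_{(2)}.\tag{9}$$

*Step 3: a fixed point.* For complex $\xi$ with $|\xi|<\tau$, consider the system
$$h=\Pi\big(q(h)-F\big),\qquad F=G\big(\xi(1-\gamma)c-\gamma\omega q(h)\big).\tag{10}$$
Substituting the second equation into the first defines a map of $h$. By (7)–(9), this map is $\frac12$-Lipschitz on the ball $\|h\|_{(2)}\le1/(8L)$. It sends $0$ to a point of norm at most $L|\xi|\le1/(16L)$. It therefore has a fixed point in the ball.

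The iterates from $0$ are holomorphic in $\xi$ and converge uniformly, so $h$ and $F$ are holomorphic in $\xi$. Also $|F|\le|\xi|+\|h\|_{(2)}^2\le1$.

*Step 4: identification.* Let $\xi$ be real, so that $h$ and $F$ are real. Since $E_xh=E_yh=0$, the positive function $\rho_z(1+h)$ is the density of a coupling. The function
$$\log(1+h)+F=-(\mathrm{Id}-\Pi)(q(h)-F)$$
is additive. By (F2), this coupling is optimal for the cost $v+F$, and
$$S_z(v+F)=S_z(v)+\omega\big(F+\log(1+h)\big)=S_z(v)+\omega F-\omega q(h).$$
Together with (10), this shows that $v+F$ solves (2) at $\theta_0+\xi$. Hence $v+F=v_{\theta_0+\xi}$.

Extensions from different centres $\theta_0$ agree on the real part of their overlap, and so on all of it. $\square$

### Proof of Lemma 3.2

Let $a=1-e^{-2\beta/\tau}$, and define $R>1$ by $aR=1-\frac12e^{-2\beta/\tau}$. Put
$$g(w)=-\frac\tau2\log(1-aw),$$
so that $g(0)=0$ and $g(1)=\beta$. For $|w|\le R$,
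$$-\tfrac\tau2\log2\le\operatorname{Re}g(w)\le\beta+\tfrac\tau2\log2,\qquad|\operatorname{Im}g(w)|\le\tfrac{\pi\tau}4.$$
Thus $g(w)$ lies within $0.9\tau$ of $[0,\beta]$. By Cauchy's estimate, the degree-$n$ Taylor polynomial of $f\circ g$, evaluated at $1$, differs from $f(\beta)$ by at most $MR^{-n}/(R-1)$.

This value equals $\sum_{j\le n}b_{j,n}f^{(j)}$, where $b_{j,n}$ is the sum of the coefficients of $g^j$ up to degree $n$. The coefficients of $g$ are nonnegative, so $0\le b_{j,n}\le\beta^j$. The stated error bound follows from $R-1=e^{-2\beta/\tau}/(2a)$ and $a\le\min\{1,2\beta/\tau\}$. $\square$

### Proof of Lemma 3.4

Take $\theta_0=0$ in (10). Then $\omega_z=P(s)\otimes P(t)$, $\Pi=(\mathrm{Id}-E_x)(\mathrm{Id}-E_y)$ and $F=v_\xi$. Expand $h$ and $q=q(h)$ in powers of $\xi$, noting that $q^{(1)}=0$. We have $\partial_\xi q=(\partial_\xi h-\partial_\xi q)\,h$. Comparing coefficients gives $v^{(1)}=(1-\gamma)Gc=d_\infty$ and $h^{(1)}=-\Pi d_\infty$. For $n\ge2$ it gives
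$$q^{(n)}=\sum_{j=1}^{n-1}\frac jn\big(h^{(j)}-q^{(j)}\big)h^{(n-j)},\qquad v^{(n)}=-\gamma G\omega q^{(n)},\qquad h^{(n)}=\Pi\big(q^{(n)}-v^{(n)}\big).\tag{11}$$

For a feature $A$, let $K_A(z,x,y)=\langle A(s,x),A(t,y)\rangle$. By (3), $h^{(1)}=2K_{\rm leaf}$. Since $\omega_z$ is a product measure,
$$K_AK_{A'}=K_{A\otimes A'},\qquad\Pi K_A=4K_{\frac12(A-\bar A)},\qquad\gamma G\omega K_A(s,t)=\sum_{j\ge0}\gamma^{j+1}\langle P^j\bar A(s),P^j\bar A(t)\rangle.$$
Applying $\Pi$ to the last expression gives four times the sum of the kernels of all delays of $A$.

By induction in (11), $q^{(n)}$ is a combination of the sums $\sum_{A\in D}K_A$ over product shapes with $n$ leaves. Similarly, $h^{(n)}$ is such a combination over the remaining shapes. Each shape arises at most once. Its coefficient has a factor $2$ per leaf, a factor $4$ per centering or delay, and a factor of modulus at most $1$ per product. Thus $|a_D|\le8^n$.

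Applying $-\gamma G\omega$ to $q^{(n)}$ gives (4). All sums converge absolutely because of the discount factors. $\square$

### Proof of Lemma 3.5

Ball et al. (1994) proved that in $L^p$ with $1<p\le2$,
$$\|a\|^2+(p-1)\|b\|^2\le\tfrac12\big(\|a+b\|^2+\|a-b\|^2\big).$$
The same holds in an $\ell^p$-sum of separable Hilbert spaces, which embeds isometrically in $L^p$ through Gaussian variables. For a random vector $Z$, take $p=3/2$, $a=(Z+\mathbb EZ)/2$ and $b=(Z-\mathbb EZ)/2$. Taking expectations and using Jensen's inequality gives
$$\tfrac14\,\mathbb E\|Z-\mathbb EZ\|^2\le\mathbb E\|Z\|^2-\|\mathbb EZ\|^2.\tag{12}$$

Collect the features of $D$ into a vector $\mathbf A=(A)_{A\in D}$, with norm $\|\mathbf A\|=(\sum_{A}\|A\|^{3/2})^{2/3}$. For a function $f$ of a transition, put
$$\mathcal Uf(s)=\sum_{u\ge0}\delta^{u+1}\mathbb E_sf(X_u,X_{u+1}).$$
Let $B=2^{e}$, where $e\le n$ is the number of delays in $D$. We show by induction that, everywhere,
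$$\|\mathbf A\|\le B,\qquad\mathcal U\|\mathbf A\|^2\le B^2,\qquad\text{and, for product shapes,}\quad\mathcal U\|\mathbf A\|\le B.\tag{13}$$

*Products.* We have $\|\mathbf A\otimes\mathbf A'\|=\|\mathbf A\|\|\mathbf A'\|$. This gives the first bound. The third follows by Cauchy–Schwarz, and the second follows from the other two.

*Centerings.* Both bounds follow from the triangle inequality and Jensen's inequality.

*Leaves and delays.* Here the vector of features has the form $\frac12\nabla\Phi$ for a bounded $\Phi$. Put $\Delta=\|\Phi\|^2-\gamma\|P\Phi\|^2$. By (12) and $\gamma\le\delta$,
$$\delta\int\|\tfrac12\nabla\Phi(\cdot,x)\|^2P(\cdot,\mathrm dx)\le\delta P\|\Phi\|^2-\|\Phi\|^2+\Delta.$$
Applying $\sum_u\delta^uP^u$ and telescoping gives
$$\mathcal U\|\tfrac12\nabla\Phi\|^2\le\sum_{u\ge0}\delta^uP^u\Delta.\tag{14}$$

For the leaf, $\Phi=\psi$ has norm at most $1$, and $\Delta=1-\gamma$ by (3). In a Hilbert space, (12) holds without the factor $\frac14$. The left side of (14) is therefore at most $\frac14(1-\gamma)/(1-\delta)\le1$.

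For the delays of a product shape $\mathbf A$ satisfying (13), take $\Phi=(\delta^{j+1}P^j\bar{\mathbf A})_{j\ge0}$. Then $\|\Phi\|\le\mathcal U\|\mathbf A\|\le B$, so $\|\frac12\nabla\Phi\|\le B$. The vector $\delta P\Phi$ is $\Phi$ with its first block removed. Hence
$$0\le\|\Phi\|-\delta\|P\Phi\|\le\delta\|\bar{\mathbf A}\|,\qquad\text{and so}\qquad\Delta\le2B\delta\|\bar{\mathbf A}\|.$$
The right side of (14) is thus at most $2B\,\mathcal U\|\mathbf A\|\le2B^2\le(2B)^2$. This proves (13).

The $\ell^2$ norm is at most the $\ell^{3/2}$ norm, and $\gamma\le\delta$. Therefore
$$\sum_{A,u}w_s(A,u)\le\mathcal U\|\mathbf A\|^2(s)\le4^n.$$
For a product shape, the triangle inequality gives
$$\Big(\sum_{A,u}\|m_s(A,u)\|^{3/2}\Big)^{2/3}\le\mathcal U\|\mathbf A\|(s)\le2^n.$$
Since $\|m_s\|^2\le w_s$, the terms with $w_s\le\eta$ satisfy $\sum\|m_s\|^3\le\eta^{3/4}2^{3n/2}$. Hölder's inequality with exponents $3$ and $3/2$ now gives (5). $\square$

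### Proof of Lemma 3.6

*Step 1: weights are hereditary.* Features have norm at most $1$, so
$$w_s(A\otimes A',u)\le\min\{w_s(A,u),w_s(A',u)\}.$$
Centering does not increase the weight either.

For a product $A$ and a time $u'$, define
$$e_{A,u'}(a)=\tfrac14\gamma^{u'+1}\,\mathbb E_s\|P^{u'-a}\bar A(X_a)\|^2,\qquad0\le a\le u'.$$
By the conditional variance formula, the $(u'-u-1)$-delay of $A$ at time $u<u'$ has weight $e_{A,u'}(u+1)-e_{A,u'}(u)$. Hence $e_{A,u'}$ is nondecreasing, and this weight is at most $e_{A,u'}(u')\le w_s(A,u')$.

By (3), the leaf at time $u$ similarly has weight $e_0(u+1)-e_0(u)$, where
$$e_0(a)=\tfrac14\big(1-\gamma^a+\gamma^a\,\mathbb E_s\|\psi(X_a)\|^2\big).$$
All these functions take values in $[0,1]$. Weights at times $u\ge T:=\lceil H\log(1/\eta)\rceil$ are less than $\eta$.

*Step 2: sampling.* The value $A(s,x)$ of a feature is a function of one label per leaf. Given the labels, we draw an unbiased sample of it in $[-1,1]$ as follows. For a product, multiply independent samples of the factors. In the other cases, toss a fair coin, and either keep $x$ with sign $+$ or replace it by a fresh successor of $s$ with sign $-$. Multiply this sign by the following quantity:

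- for a leaf, the value of $\chi_U$ after $J$ steps from $x$;
- for a centering, a sample of the inner feature at $(s,x)$;
- for a $j$-delay, $\delta^{j+1}$ times a sample of the inner feature at the $(j+1)$-th transition from $x$.

To sample a squared norm without bias, draw the labels and multiply two conditionally independent samples. Every weight, and every value of $e_0$ or $e_{A,u'}$, thus has an unbiased sample in $[-1,1]$. All times and delays used below are at most $T$, so one sample costs $O(n(T+H))$ calls in expectation.

*Step 3: the search.* To *test* a quantity, estimate it within $\eta/4$ and accept if the estimate is at least $3\eta/4$.

To find the large increments of a nondecreasing function, bisect its domain recursively, discarding any interval whose increment fails the test. If all estimates are accurate, this retains every unit increment of size at least $\eta$ and none of size less than $\eta/2$. At most $2/\eta$ intervals survive at each scale, so $O(\eta^{-1}\log(2T))$ tests are made.

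First apply bisection to $e_0$ on $\{0,\dots,T\}$. Then, for $i=2,\dots,n$, do the following.

1. Test the weight of each product with $i$ leaves whose two factors have been retained with the same time.
2. Test the centering of each newly retained product.
3. For each newly retained product $(A,u')$, apply bisection to $e_{A,u'}$ and retain the corresponding delays.

Suppose all estimates are accurate. By Step 1 and induction, every pair with at most $n$ leaves and weight at least $\eta$ is retained. Every retained pair has weight at least $\eta/2$, so there are at most $N$ of them by Lemma 3.5. The number of tests is then at most some $N'=O(N^2+N\eta^{-1}\log(2T))$. We stop with an empty list if either bound is exceeded.

By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log N')$ fresh samples per test make all estimates accurate with probability at least $31/32$. The expected cost is $O(N'\eta^{-2}\log N'\cdot n(T+H))$, which is within the stated bound. $\square$

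### Proof of Theorem 3.7

By Lemmas 3.1 and 3.2, there is $n\le C_1\log(2/\epsilon)$, with $C_1=\exp\exp O(1+\beta)$, such that
$$\Big|d_\lambda-\beta^{-1}\sum_{j\le n}b_{j,n}v^{(j)}\Big|\le\epsilon/2.$$
It therefore suffices to estimate each $v^{(j)}(s,t)$, $j\le n$, within
$$\epsilon'=\frac{\epsilon}{2n\max\{1,\beta\}^n}.$$
Set $\eta=(\epsilon'/(3\cdot384^n))^4$. The encoder first computes $\mathcal L(s)$ by Lemma 3.6, using private randomness.

For each $i=1,\dots,k_0$, the public seed supplies $n$ independent labels and independent uniform signs $\sigma_i(A,u)$, read on demand. For each product shape $D$ with at most $n$ leaves, the encoder outputs the coordinate
$$\phi_{D,i}(s)=\sum_{(A,u)\in\mathcal L(s),\ A\in D}\sigma_i(A,u)\,Z_i(s;A,u).$$
Here $Z_i(s;A,u)\in[-1,1]$ is a private unbiased sample of $m_s(A,u)$, evaluated at the $i$-th tuple of labels. It is drawn as in Step 2 of the previous proof.

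Given the two lists, the products $\phi_{D,i}(s)\phi_{D,i}(t)$ are independent over $i$ and bounded by $N^2$. The signs cancel the cross terms in expectation, so their common mean is
$$\sum_{(A,u)\in\mathcal L(s)\cap\mathcal L(t),\ A\in D}\langle m_s(A,u),m_t(A,u)\rangle.$$
If both searches succeed, every omitted pair has $w_s<\eta$ or $w_t<\eta$. By (5), this mean is then within $2\cdot4^n\eta^{1/4}$ of the full sum for $D$ in (4).

To handle $v^{(1)}$ through (3), append a constant coordinate and $k_0$ samples of $\psi(s)$ at the public labels.

By Hoeffding's inequality, some $k_0=(2^n/\eta)^{O(1)}$ makes all the averages over $i$ accurate within $\eta^{1/4}$, with probability at least $7/8$. By Lemma 3.4, each coefficient $v^{(j)}(s,t)$ is then recovered within
$$12^n\cdot8^n\cdot3\cdot4^n\eta^{1/4}=\epsilon'.$$
The resulting estimate of $d_\lambda(s,t)$ is a diagonal bilinear form whose entries depend only on $\lambda$ and $\epsilon$.

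The dimension is $(2^n/\eta)^{O(1)}\le(2/\epsilon)^{C}$. The expected cost is $H\log^2(2H)(2^n/\eta)^{O(1)}$. To make the cost bound deterministic, stop a run and output $0$ if it exceeds $32$ times this bound. The total failure probability is at most $\frac2{32}+\frac18+\frac2{32}=\frac14$. $\square$

### Proof of Corollary 3.8

By Step 1 in the proof of Lemma 3.6, every weight $w_s(A,u)$ is at most $\eta_s$. Equations (4) and (5) then give $|v^{(j)}(s,t)|\le384^j\eta_s^{1/4}$ for $j\ge2$.

Apply Lemma 3.2 to $f(\theta)=v_\theta(s,t)-\theta d_\infty(s,t)$. For every $n\ge1$ we obtain
$$d_\infty(s,t)-d_\lambda(s,t)\le C_2e^{-n/C_2}+C_2^n\eta_s^{1/4},$$
where $C_2\ge2$ depends only on $\lambda$. Take $n=1+\lfloor\log(1/\eta_s)/(8\log C_2)\rfloor$, or let $n\to\infty$ if $\eta_s=0$. $\square$

### Proof of Theorem 3.9

*Part 1.* Let $t$ be absorbing with reward $0$. Let $s$ have reward $0$, move with probability $x/H$ to an absorbing state with reward $1$, and otherwise stay. There is only one coupling, so all four distances equal $\gamma x/(1+\gamma x)$.

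The choices $x=1$ and $x=1+25\epsilon$ give distances more than $2\epsilon$ apart. The KL divergence between the two simulators is $O(\epsilon^2/H)$ per call. The chain rule and Pinsker's inequality give the claim.

*Two tools.* The remaining parts use the following facts.

(a) For every $\ell$ there are at least $e^{\ell/8}$ binary words of length $\ell$ at pairwise Hamming distance at least $\ell/4$. This follows from greedy selection and Hoeffding's inequality.

(b) Let $Y$ be a uniformly random half of a set of even size $M$. Let $Y'$ be either $Y$ or its complement. Deciding which, with success probability $3/4$, requires $\sqrt{M/8}$ uniform draws from $Y$ and $Y'$.

To prove (b), suppose $m$ draws are made from each set. Under either hypothesis, a repetition has probability at most $4m^2/M$. Given no repetition, the draws are uniform over tuples of distinct elements, by symmetry. The total variation distance between the hypotheses is thus at most $4m^2/M$, and it must be at least $\frac12$.

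*Parts 2 and 3.* Assume $H\ge2$ and let $\ell=\lfloor H\rfloor$. Choose an even number $M\le e^{\ell/8}$ of words from (a). Turn each word into a deterministic path with rewards in $\{\frac12,1\}$, ending in an absorbing state with reward $1$. Since $\gamma^\ell\ge\frac14$, the starting states are at pairwise $d^\sim$-distance at least $g=1/64$.

Give $s$ and $t$ reward $0$. With probability $p$ they jump uniformly into the sets $Y$ and $Y'$ of starting states, respectively. Otherwise they stay where they are.

For part 2, take $p=1$. If $Y'$ is the complement of $Y$, then $d_\lambda(s,t)\ge\gamma g\ge1/128$. If $Y'=Y$, the diagonal coupling gives $d_\lambda(s,t)\le\lambda\log M$. Choose $M$ maximal subject to $\log M\le\min\{\ell/8,1/(256\lambda)\}$, and apply (b).

For part 3, take $p=1/H$. Suppose first that $Y'=Y$. Couple the two chains so that they jump together, and to the same state. This coupling has information at most $(\log(eH)+\log M)/H$. If $\log M\le H/\zeta-\log(eH)$, it is feasible and $d^\zeta(s,t)=0$.

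Now suppose that $Y'$ is the complement of $Y$. Each of $s,t$ is at $d^\sim$-distance at least $\frac12(1-\gamma)/(1-\gamma^2)\ge g$ from every path state, because the rewards differ by at least $\frac12$ until the jump. Any coupling of $P(s)$ and $P(t)$ puts mass at most $1-p$ on $(s,t)$. Hence $x=d^\sim(s,t)$ satisfies
$$x\ge\gamma\big[(1-p)\min\{x,g\}+pg\big].$$
It follows that $d^\zeta(s,t)\ge x\ge\gamma g/(1+\gamma)\ge1/192$. Choose the largest admissible $M$ and apply (b).

*Part 4.* Fix an absorbing state $o$. Consider a family of $m$ states, with $m$ even and large, at pairwise $d^\sim$-distance at least $g$. Put $p(m)=1/(2\zeta\log m)$.

For a half $Y$ of the family, let $x_Y$ be a new state with reward $0$. It moves uniformly into $Y$ with probability $p(m)$, and otherwise moves to $o$. For large $m$, this transition has entropy at most $1/\zeta$. By Kantorovich duality the common mass at $o$ cancels, so
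$$d^\sim(x_Y,x_{Y'})\ge\gamma\,p(m)\,g\,\frac{|Y\setminus Y'|}{|Y|}.\tag{15}$$

Pair up the $m$ states and apply (a) with $\ell=m/2$, each word selecting one state from each pair. By (15), this yields at least $e^{m/16}$ new states at pairwise distance at least $\gamma p(m)g/4$.

Let $m$ be large and even, and let $K$ be the least even integer with $K\ge16\log m$. Start from $K$ absorbing states with rewards $1/K,2/K,\dots,1$. Apply the construction once to obtain $m$ states. Apply it again to obtain $M$ states, where $M$ is the largest even integer at most $e^{m/16}$. Finally, let $s$ and $t$ be copies of $x_Y$ and $x_{Y'}$ over the last family, with $Y,Y'$ as in (b).

Every transition has entropy at most $1/\zeta$, so diagonal couplings are feasible. Hence $d^\zeta(s,t)=0$ when $Y'=Y$. In the other case, (15) gives
$$d^\zeta(s,t)\ge\frac{\gamma^3\,p(K)\,p(m)\,p(M)}{16K}=\Omega\Big(\frac1{m\log^3m}\Big).$$
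This exceeds $2\epsilon$ for some $m=\Theta(\epsilon^{-1}/\log^3(1/\epsilon))$. By (b), at least $\sqrt{M/8}=e^{\Omega(m)}$ calls are needed. $\square$

## B Background: Planning Bounds and Sources of the Techniques

Equation (2) is a regularized control problem on pairs of states, with couplings as actions. For entropy-regularized MDPs, Grill et al. (2019) and Meunier et al. (2025) give bounds that are independent of the state space and polynomial in $1/\epsilon$ at a fixed discount factor. These results give no polynomial dependence on $H$, and they do not treat marginal constraints. Without regularization, planning can be exponentially hard in $H$ even for Lipschitz dynamics (Belomestny, 2026). Our argument uses structure that general planning lacks: both the reference dynamics and the reward kernel factor across the two trajectories.

Several ingredients are adapted from earlier work.

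- The fixed-point argument in Lemma 3.1 is a discrete relative of the BMO method for quadratic backward equations (Tevzadze, 2008).
- Lemma 3.2 is the interpolation method of Barvinok (2016).
- Kernel descriptions of MICo appear in Castro et al. (2023). Iterated conditional moments were used to describe adapted processes by Hoover & Keisler (1984) and Bonnier et al. (2023).
- Summing martingale increments through uniform convexity is due to Pisier (1975).
- The search in Lemma 3.6 combines the heavy-coefficient search of Kushilevitz & Mansour (1993) with the bottom-up pruning of Agrawal & Srikant (1994).
- The random signs in the encoder follow Alon et al. (1999).
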